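# Memory-free dynamics for the TAP equations of Ising models with explicit deterministic coupling matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every non-degenerate compactly supported spectral law, we construct explicit coupling matrices of prime power size $N$ that imitate the rotation invariant ensemble. The random signs of the signed Hadamard model are replaced by the parities of the discrete logarithms of any monic squarefree polynomial whose degree tends to infinity and is $N^{o(1)}$. Using Deligne's theory of weights, we prove that every Lipschitz first-order algorithm with a fixed number of steps has the same limiting statistics as for Haar eigenvectors. In particular, the memory-free iteration for the Thouless–Anderson–Palmer (TAP) equations has Gaussian fields and converges under the de Almeida–Thouless (AT) criterion, with $N\to\infty$ taken first and with no randomness in the couplings, field or initialization. For centered spectra inside $(-1/2,1/2)$, the free energy in a constant field is replica symmetric. For Paley couplings, we show that a bounded degree is not enough.

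## I. Introduction

The TAP equations [1] describe the magnetizations of a densely connected spin system in terms of its coupling matrix. Their version for rotation invariant random couplings [2] grew out of the study of models without disorder [3]. A deterministic matrix with sufficiently irregular entries was expected to act like a random matrix with the same spectrum.

Çakmak and Opper [4] solved these equations by a memory-free iteration and computed its rate of convergence in the thermodynamic limit. Their last experiment replaces the Haar matrix of eigenvectors by a Hadamard matrix with random column signs, and the theory still fits. Dudeja, Lu and Sen [5] proved this observation. Wang, Zhong and Fan [6] extended it to a broad class of message passing algorithms. Both works use $N$ independent random signs.

Two recent papers treat deterministic matrices. Gorini, Jones, Kunisky and Pesenti [7] determine the dynamics on delocalized matrices from which the constant vector has been projected out. Their limit is that of a projected ensemble, in which a constant field admits a constant TAP solution. Fan, Misiakiewicz, Wang and Wen [8] prove the replica symmetric formula for delocalized couplings of norm below $1/2$ at zero field, but use random signs when the field is nonzero. The obstacle in a field is that the cavity fields must be Gaussian. The first of them is proportional to $J\mathbf 1$, and delocalization of the entries of $J$ does not determine the distribution of this vector.

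In this paper we ask whether the random signs can be replaced by a formula, and show that they can. One example, for primes $p\equiv1\pmod4$ and $d=\lceil\log p\rceil$, is the matrix of Legendre symbols
$$
J_{xy}=\frac{\beta}{\sqrt p}\left(\frac{(x-y)(x^d-1)(y^d-1)}{p}\right),\qquad x,y\in\mathbb F_p ,
\tag{1}
$$
with a convention given below for the roots of $x^d-1$. As $p\to\infty$, no Lipschitz first-order algorithm with a fixed number of steps distinguishes (1) from the random orthogonal model by the empirical law of its iterates. The construction extends to all non-degenerate compactly supported spectra and to Sylvester's Hadamard matrices. We know of no earlier explicit matrices that reproduce the unprojected ensembles in this sense.

A random polynomial of degree $d$ yields $d$-wise independent signs. This standard device shows that most polynomials work, but it names none. We prove that *every* monic squarefree polynomial in the above range of degrees works. The statistics of an algorithm are character sums whose cohomology does not change while the roots stay distinct. Deligne's theory [9] then turns a small variance over the family into a small deviation for each member. The passage from moments to weights follows an idea used by Xu [10].

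Section II defines the models and Section III recalls the TAP equations and the algorithm. Sections IV and V treat the thermodynamic limit and the convergence of the dynamics. Section VI concerns the Gibbs distribution, and Section VII compares with polynomials of bounded degree. Section VIII discusses computation and Section IX concludes. The derivations are collected in the Appendices.

## II. Ising models with deterministic couplings

Let $N$ be a power of a prime $p$, and label the spins by the finite field $\mathbb F=\mathbb F_N$. The Gibbs distribution on $\{-1,1\}^{\mathbb F}$ is
$$
\mathbb P(s)\doteq\frac1{\mathcal Z}\exp\Big(\tfrac12s^\top Js+h\sum_xs_x\Big),\qquad h\ne0 .
\tag{2}
$$
We write $\langle\cdot\rangle$ for its expectation and $m\doteq\langle s\rangle$ for the magnetizations. Limits are taken along any sequence of prime powers $N\to\infty$.

Fix a generator $a$ of $\mathbb F^*$. Define the signs
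$$
\zeta(a^k)\doteq(-1)^k\quad(0\le k\le N-2),\qquad \zeta(0)\doteq-1 .
$$
For odd $N$, this is the quadratic character away from $0$. Let $\psi(y)\doteq\exp(2\pi i\,{\rm Tr}(y)/p)$. Given a real even function $D$ on $\mathbb F$ and a polynomial $P\in\mathbb F[x]$, we set
$$
J\doteq ZWZ,\qquad W_{xy}\doteq\frac1N\sum_{\xi\in\mathbb F}D(\xi)\psi(\xi(x-y)),\qquad Z\doteq{\rm diag}\big(\zeta(P(x))\big).
\tag{3}
$$
The matrix $J$ is real and symmetric, with eigenvalues $D(\xi)$. We compare it with
$$
J^\circ\doteq O^\top{\rm diag}(D)\,O,
$$
where $O$ is a Haar orthogonal matrix.

Expand $D=\sum_\omega\hat D(\omega)\,\omega$ on $\mathbb F^*$ in multiplicative characters, and put $\|D\|_*\doteq\sum_\omega|\hat D(\omega)|$.

**Assumption 1.** The empirical law of $D$ converges to a law $\rho$ that is not a point mass. The support of $\rho$ has convex hull $[\lambda_-,\lambda_+]$, and $D$ takes values in this interval. The value $D(0)$ is the mean of $D$ over $\mathbb F^*$, and $\|D\|_*\le N^{o(1)}$.

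**Assumption 2.** The polynomial $P$ is monic and squarefree. Its degree satisfies $d\to\infty$ and $d\le N^{o(1)}$.

For instance, one may take $P=x^d-1$, where $d$ is the least integer above $\log N$ that is not divisible by $p$.

### A. Arbitrary spectra

Let $Q$ be the quantile function of $\rho$, and let $M\doteq(N-1)/\gcd(2,N-1)$. Arrange the eigenvalues in increasing order along the powers of $a$:
$$
D(\pm a^k)\doteq Q\big((k+\tfrac12)/M\big),\qquad 0\le k<M .
\tag{4}
$$
Only the even characters $\omega_j(a^k)=e^{2\pi ijk/M}$ occur. Summation by parts gives
$$
|\hat D(\omega_j)|\le\frac{\lambda_+-\lambda_-}{2\min(j,M-j)},\qquad 0<j<M .
$$
Hence $\|D\|_*=O(\log N)$, and Assumption 1 can be met for every admissible $\rho$. This covers the spectra of the Sherrington–Kirkpatrick, multi-layer Hopfield and multi-layer random orthogonal models of [4].

### B. Signed Hadamard model

Let $N=2^n$. In a pair of trace-dual bases, the matrix $(\psi(\xi x))$ is Sylvester's Hadamard matrix $H_N$. Therefore
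$$
J=\tilde O^\top{\rm diag}(D)\,\tilde O,\qquad \tilde O=N^{-1/2}H_NZ .
$$
This is the model simulated in [4], with both the signs and the order of the eigenvalues now prescribed.

### C. Paley model

Let $N=p\equiv1\pmod4$, and let $D$ be $\beta$ times the Legendre symbol, with $\beta>0$. Gauss's sum gives $W_{xy}=\beta p^{-1/2}\big(\frac{x-y}p\big)$. Here $\rho=(\delta_\beta+\delta_{-\beta})/2$ is the spectrum of the random orthogonal model. The choice $P=x^d-1$ gives (1) outside at most $d$ rows and columns.

## III. TAP equations and their iterative solution

Let ${\rm G}(z)\doteq\int(z-x)^{-1}\rho(dx)$ for $z>\lambda_+$, and let ${\rm R}(y)\doteq{\rm G}^{-1}(y)-1/y$ be the R-transform. Write ${\rm Th}(x)\doteq\tanh(h+x)$, and let $u$ be a standard Gaussian variable. Whenever we discuss the iteration, we assume that $\chi$ solves
$$
\chi=\mathbb E\,{\rm Th}'(\sqrt v\,u),\qquad v\doteq(1-\chi){\rm R}'(\chi),\qquad 0<\chi<{\rm G}(\lambda_++0).
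\tag{5}
$$
We abbreviate ${\rm R}={\rm R}(\chi)$ and ${\rm R}'={\rm R}'(\chi)$. The TAP equations for a vector $\hat m$ are
$$
\hat m={\rm Th}(J\hat m-{\rm R}\hat m).
\tag{6}
$$
The AT criterion is $\eta{\rm R}'<1$, where $\eta\doteq\mathbb E\,{\rm Th}'(\sqrt v\,u)^2$.

With $\lambda\doteq{\rm G}^{-1}(\chi)$, the algorithm of [4] is
$$
\gamma(t+1)=Af(\gamma(t)),\qquad A\doteq\frac1\chi(\lambda I-J)^{-1}-I,\qquad f(x)\doteq\frac{{\rm Th}(x)}\chi-x .
\tag{7}
$$
The limiting spectral law of $A$ has mean zero and variance $\sigma^2\doteq\chi^2{\rm R}'/(1-\chi^2{\rm R}')$. In [4] the vector $\gamma(0)$ has independent $\mathcal N(0,v)$ entries. We remove this randomness too, by taking
$$
\gamma(0)\doteq{\rm sgn}(h)\,\frac{\sqrt v}{\sigma}\,A\mathbf 1 .
\tag{8}
$$

## IV. Dynamics in the thermodynamic limit

The averages of polynomial algorithms are combinations of graph sums. For a multigraph $\mathcal G=(V,E)$, with loops allowed and with $e^-,e^+$ denoting the ends of an edge $e$, let
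$$
\mathsf t_{\mathcal G}(J)\doteq\frac1N\sum_{x\in\mathbb F^V}\prod_{e\in E}J(x_{e^-},x_{e^+}).
\tag{9}
$$
The limits of these sums over connected graphs form the traffic distribution of $J$ [7, 11].

**Theorem 1.** *Let Assumption 1 hold and let $\mathcal G$ be connected. Let $P$ be monic and squarefree, with $2|V|\le d\le N^{o(1)}$. If $\tilde Z$ is a diagonal matrix of independent fair signs, then*
$$
\big|\mathsf t_{\mathcal G}(J)-\mathbb E\,\mathsf t_{\mathcal G}(\tilde ZW\tilde Z)\big|\le N^{-1/2+o(1)} .
\tag{10}
$$
*Moreover, $\mathsf t_{\mathcal G}(J)$ converges to a constant that depends only on $\mathcal G$ and $\rho$. This constant is also the limit in probability of $\mathsf t_{\mathcal G}(J^\circ)$.*

The derivation is given in Appendices A–C.

By a *first-order algorithm* we mean a finite list of instructions, independent of $N$. Each instruction produces a vector in one of three ways:

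1. It draws a new vector of independent standard Gaussian entries.
2. It multiplies an earlier vector by $\phi(J)$, where $\phi$ is continuous on $[\lambda_-,\lambda_+]$.
3. It applies a Lipschitz function, possibly a constant one, coordinatewise to earlier vectors.

**Theorem 2.** *Under Assumptions 1 and 2, the joint empirical law of the vectors of any first-order algorithm converges in probability, in Wasserstein-2 distance, to a deterministic law. The limit is the same for $J$ and $J^\circ$.*

For an algorithm on $J$ that draws no Gaussian vectors, this is ordinary convergence. Theorem 2 is derived in Appendix D.

## V. Convergence of the dynamics

Let $(\gamma_1,\gamma_2)$ be a centered Gaussian pair with variances $v$ and covariance $c$. Define
$$
\Phi(c)\doteq\sigma^2\,\mathbb E[f(\gamma_1)f(\gamma_2)],\qquad c_0\doteq\sigma\sqrt v\,|\mathbb Ef(\gamma_1)|,\qquad c_{t+1}\doteq\Phi(c_t).
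\tag{11}
$$

**Theorem 3.** *Let Assumptions 1 and 2 and Eq. (5) hold. For every fixed $T$, the empirical law of the deterministic iterates $\gamma(0),\dots,\gamma(T)$ of (7) and (8) converges in Wasserstein-2 distance to a centered Gaussian law. Its covariance is*
$$
\mathcal C(t,t)=v,\qquad\mathcal C(t,s)=c_{\min(t,s)}\quad(t\ne s).
\tag{12}
$$
*Put $\Delta(t,s)\doteq\lim_NN^{-1}\|\gamma(t)-\gamma(s)\|^2$. If the AT criterion holds, then for all $s>t$*
$$
\Delta(t,s)\le2v\mu^t,\qquad\lim_{t\to\infty}\frac{\Delta(t+1,s+1)}{\Delta(t,s)}=\mu,\qquad \mu\doteq1-\frac{1-\eta{\rm R}'}{1-\chi^2{\rm R}'}<1 .
\tag{13}
$$
*With the Gaussian initialization of [4], the same holds in probability with $c_0=0$.*

The recursion and the rate are those found in [4] for random matrices. Appendix E gives the derivation.

The magnetizations $\hat m(t)\doteq{\rm Th}(\gamma(t))$ satisfy the identity
$$
\gamma(t)-(J-{\rm R}I)\hat m(t)=\chi(\lambda I-J)\big(\gamma(t)-\gamma(t+1)\big).
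\tag{14}
$$
Under the AT criterion, their mean square residual in (6) is therefore $O(\mu^t)$ in the thermodynamic limit.

## VI. Free energy and magnetizations

At high temperature the agreement extends to the Gibbs distribution.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that $\lambda_+-\lambda_-<1$. Then $N^{-1}\log\mathcal Z$ converges for $J$, and its limit equals the limit in probability for $J^\circ$. Furthermore, Theorem 2 remains true when the algorithm may use the exact magnetization vector $m$ as an input.*

The derivation is in Appendix F. Two known results for $J^\circ$ now carry over to the explicit matrices.

First, suppose that $\rho$ is centered and supported in $(-1/2,1/2)$. Corollary 2.8 of [8], which extends [12], evaluates the free energy of $J^\circ$. By Theorem 4, the deterministic model also satisfies
$$
\lim_{N\to\infty}\frac1N\log\mathcal Z=\mathbb E\log2\cosh(h+\sqrt v\,u)+\frac12\int_0^\chi{\rm R}(y)\,dy+\frac{1-\chi}2({\rm R}-\chi{\rm R}').
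\tag{15}
$$
Here ${\rm R}$ is given by its free cumulant series, and $\chi$ is the solution of the fixed-point equation in (5) for which $1-\chi$ is the limiting overlap. In particular, (15) holds for the matrix (1) whenever $\beta<1/2$.

Second, let $\rho$ be a fixed centered law dilated by a sufficiently small factor $\beta$. Fan, Li and Sen [13] prove for $J^\circ$ that
$$
N^{-1}\|m-{\rm Th}(Jm-{\rm R}m)\|^2\to0
\tag{16}
$$
in expectation. By Theorem 4, (16) holds for the deterministic $J$. For small $\beta$ the AT criterion holds and the map in (6) is a contraction. Hence (14) and (16) give
$$
\lim_{t\to\infty}\lim_{N\to\infty}N^{-1}\|m-\hat m(t)\|^2=0 .
$$

## VII. Comparison with polynomials of bounded degree

For a fixed degree $d$, Theorem 1 still gives the Haar value for every graph with at most $d/2$ vertices. One might hope that a moderate degree already suffices for the full theory. It does not.

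**Theorem 5.** *Consider the Paley model, and fix $d\ge1$ and $h\neq0$. There is a $\beta_1>0$ such that the following holds for $0<\beta<\beta_1$ and all monic squarefree $P$ of degree $d$. As $p\to\infty$, the empirical law of $m$ stays at a positive Wasserstein-1 distance from the law of ${\rm Th}(\sqrt v\,u)$. The same is true for every solution $\hat m$ of (6).*

The reason, detailed in Appendix G, is that Weil's bound confines the entries of $J\mathbf 1$ to an interval of length $O(d\beta)$. Up to normalization and a vanishing error, these entries are Frobenius traces of the curves $w^2=(x-y)P(y)$, and such traces obey laws of Sato–Tate type [14].

## VIII. Algorithmic considerations

The signs and the eigenvalues are obtained from one table of the powers of $a$ and $N$ evaluations of $P$. This takes $O(Nd)$ field operations. The matrix $A$ is never formed, since it is diagonal in the signed Fourier basis. Each iteration needs two fast Fourier or Walsh–Hadamard transforms and costs $O(N\log N)$ operations. A whole instance is specified by $\rho$, $h$, the field $\mathbb F$, the generator $a$ and the degree of $x^d-1$.

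## IX. Summary and outlook

We have given explicit matrices, for every non-degenerate compactly supported spectrum, on which first-order algorithms of fixed length behave as they do on rotation invariant ensembles. The memory-free dynamics keeps its Gaussian fields and its rate throughout the AT region, with $N\to\infty$ taken first. The free energy agrees with that of the ensemble when the spectrum has width below one. In the Paley model, the degree of the polynomial has to grow.

We have not treated the limit $t\to\infty$ at fixed $N$, or the free energy at low temperature. The latter may be affected by special configurations that no algorithm of fixed length finds, as in the sine model of [3]. It would also be interesting to determine the complete non-Gaussian dynamics at a fixed degree.

## Appendix A: Graph sums with independent vertex weights

We allow a different complex matrix $M_e$ on each edge in (9), and write the sum as $\mathsf t_{\mathcal G}(M)$. Let $Y(x)$, $x\in\mathbb F$, be independent copies of a random element $Y$. Given functions $u_v$ with finite moments, set
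$$
\mathsf s\doteq\frac1N\sum_{x\in\mathbb F^V}\prod_eM_e(x_{e^-},x_{e^+})\prod_vu_v(Y(x_v)).
$$
For a partition $\pi$ of the vertices, let $\mathcal G/\pi$ be the graph obtained by merging each block. Let $\kappa_\pi$ be the product, over the blocks, of the joint cumulants of the corresponding variables $u_v(Y)$. Mixed cumulants of independent variables vanish, so
$$
\mathbb E\,\mathsf s=\sum_\pi\kappa_\pi\,\mathsf t_{\mathcal G/\pi}(M),\qquad
\mathbb E|\mathsf s-\mathbb E\mathsf s|^2=\frac1N{\sum_\pi}'\kappa_\pi\,\mathsf t_{(\mathcal G\sqcup\bar{\mathcal G})/\pi}(M).
\tag{A1}
$$
Here $\bar{\mathcal G}$ is a copy with conjugated labels. The prime restricts the sum to partitions having a block that meets both copies. If $\mathcal G$ is connected, all graphs in (A1) are connected.

**Lemma 1.** *If $\mathcal G$ is connected and every $M_e(x,y)$ depends only on $x-y$, then $|\mathsf t_{\mathcal G}(M)|\le\prod_e\|M_e\|$.*

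*Proof.* For a connected graph without bridges, this bound holds for arbitrary matrices by the theorem of Mingo and Speicher [15]. Suppose that a bridge $e$ joins $\mathcal G_1$ to $\mathcal G_2$. By translation invariance, the sum over either side does not depend on the label of its end of $e$. Hence
$$
\mathsf t_{\mathcal G}=\mathsf t_{\mathcal G_1}\mathsf t_{\mathcal G_2}\cdot N^{-1}\mathbf 1^\top M_e\mathbf 1,
$$
and induction on the number of edges completes the proof. ∎

Write $\tau\doteq N^{-1}{\rm tr}$. Call a sequence of real symmetric matrices $M$ *flat* if its norms are bounded, its spectral law tends to $\rho$, and for every fixed $k$
$$
\max_{x,y}|(M^k)_{xy}-\tau(M^k)\delta_{xy}|\le N^{-1/2+o(1)} .
$$
The next lemma is essentially known from [6, 7]. We include its short proof.

**Lemma 2.** *If $M$ is flat and $\mathcal G$ is connected with all degrees even, then $\mathsf t_{\mathcal G}(M)$ has a limit that depends only on $\mathcal G$ and $\rho$.*

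*Proof.* Allow the edge labels to be polynomials in $M$ of bounded degree with convergent coefficients. We use induction on $|E|$. A single vertex without edges has the value $1$.

Split each label into a traceless part and a multiple of $I$. An edge labelled $I$ can be contracted, or deleted if it is a loop. This preserves connectivity and even degrees, and it lowers $|E|$. It remains to consider the term in which all labels are traceless.

If the graph is a single loop, this term is zero. If another vertex of degree two occurs, sum over its label. This replaces two edges by one carrying their product, so induction applies. Otherwise all degrees are at least four, and $|E|\ge2|V|$. Flatness then bounds the term by
$$
N^{-1+|V|-|E|/2+o(1)}\le N^{-1+o(1)} .
$$
These reductions use $M$ only through its limiting moments. ∎

## Appendix B: A bound on character sums

Multiplicative characters, including the trivial one, are extended by zero at $0$. For a nontrivial character $\omega$, let
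$$
K_\omega(x,y)\doteq N^{-1/2}\omega(x-y).
$$
The eigenvalues of $K_\omega$ are $0$ and normalized Gauss sums, so $\|K_\omega\|=1$.

Let $\mathcal G$ be connected with $n$ vertices. Give each edge a nontrivial character $\omega_e$. Give each vertex a weight $\theta_v$ that is either a character or the constant function $1$. For a function $Y:\mathbb F\to\mathbb F$, put
$$
\mathsf s(Y)\doteq\frac1N\sum_{x\in\mathbb F^V}\prod_eK_{\omega_e}(x_{e^-},x_{e^+})\prod_v\theta_v(Y(x_v)).
$$

**Proposition 1.** *Let $P$ be monic and squarefree of degree $d\ge2n$, and let $Y$ be a uniformly random function. Then*
$$
|\mathsf s(P)-\mathbb E\,\mathsf s(Y)|\le c\,d^{\,c}N^{-1/2},
$$
*where $c$ depends only on $\mathcal G$.*

If $\mathcal G$ has a loop, both sums vanish, so we assume that it has none. In this appendix, $\mathbb F$, $d$ and the characters are fixed. Sheaves have coefficients in $\bar{\mathbb Q}_\ell\cong\mathbb C$, with $\ell\ne p$.

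### 1. The mean square over the family

For $k\ge1$, define $\mathsf s_k$ in the same way over $\mathbb F_{N^k}$, with $N^k$ in place of $N$ and with the characters composed with the norm. The edge characters remain nontrivial.

A uniformly random monic polynomial of degree $d\ge2n$ takes independent uniform values at any $2n$ distinct points. The mean and variance of $\mathsf s_k(P)$ are therefore those of $\mathsf s_k(Y)$. By (A1) and Lemma 1,
$$
\mathbb E_P\big|\mathsf s_k(P)-\mathbb E\,\mathsf s_k(Y)\big|^2\le cN^{-k}\qquad\text{for all }k\ge1 .
\tag{B1}
$$

### 2. The cohomology is locally constant

Let $U\subset\mathbb A^d$ be the open variety of monic squarefree polynomials. Let $X\subset\mathbb A^n\times U$ be the open set where $x_{e^-}\neq x_{e^+}$ for every edge, and where $P(x_v)\ne0$ whenever $\theta_v$ is a character.

On $X$, let $\mathcal L$ be the tensor product of the Kummer sheaves attached to the factors $\omega_e(x_{e^-}-x_{e^+})$ and $\theta_v(P(x_v))$. It is lisse of rank one and pure of weight zero. Let $\mathcal H^i$ be its $i$th direct image with compact support on $U$. The Grothendieck trace formula gives
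$$
N^{k(1+|E|/2)}\,\mathsf s_k(P)=\sum_i(-1)^i\,{\rm tr}({\rm Fr}_P\mid\mathcal H^i),\qquad P\in U(\mathbb F_{N^k}).
\tag{B2}
$$

**Lemma 3.** *The sheaves $\mathcal H^i$ are lisse on all of $U$.*

*Proof.* We use two results from [16]. Every constructible sheaf on a variety over a field is universally locally acyclic over that field (Corollary 2.16). The higher direct images of a locally acyclic sheaf under a proper map are lisse (Appendix, 2.4).

Work over $\bar{\mathbb F}$. Pass to the finite étale cover $\tilde U\to U$ on which $P=\prod_j(x-r_j)$ with ordered, distinct roots. By base change, it suffices to prove the claim on $\tilde U$. Extend $\mathcal L$ by zero to $(\mathbb P^1)^n\times\tilde U$. We show that this extension is locally acyclic over $\tilde U$.

Fix a point of this space. Near it, choose the coordinates
$$
y_v\doteq\begin{cases}x_v-r_j&\text{if }x_v=r_j\text{ at the point},\\ 1/x_v&\text{if }x_v=\infty\text{ at the point},\\ x_v&\text{otherwise.}\end{cases}
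$$
The index $j$ in the first case is unique because the roots are distinct. Together with $r$, these coordinates identify a neighborhood with an open subset of $\mathbb A^n\times\tilde U$.

On a small enough neighborhood, each function $x_v-r_j$ is a unit times $1$, $y_v$ or $1/y_v$. Each function $x_w-x_v$ is a unit times one of
$$
1,\qquad y_w-y_v,\qquad 1/y_w,\qquad 1/y_v,\qquad (y_w-y_v)/(y_wy_v).
$$
Likewise, $X$ is defined there by the nonvanishing of some of the $y_v$ and $y_w-y_v$.

Kummer sheaves are multiplicative in the function, and those of units are lisse. Thus the extended sheaf is locally a lisse sheaf tensored with the pull-back of a constructible sheaf on $\mathbb A^n$. By the first cited result, it is locally acyclic over $\tilde U$. The second result applies to the proper projection onto $\tilde U$ and proves the lemma. ∎

By [9, Theorem 3.3.1], each $\mathcal H^i$ is mixed with integer weights. By [9, Theorem 3.4.1], the irreducible constituents of a lisse mixed sheaf are pure.

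We also need the ranks. Katz [17, Theorem 12] bounds the sum of the compactly supported Betti numbers of a product of Kummer sheaves on the open subset of $\mathbb A^n$ where their defining polynomials do not vanish. The bound is polynomial in the degrees, with constants that depend only on $n$ and the number of factors. Applied to a fiber of $X$, it gives
$$
b\doteq\sum_i{\rm rank}\,\mathcal H^i\le c\,d^{\,c}.
\tag{B3}
$$

### 3. From mean squares to weights

The following is a form of the moment criterion used in [10].

**Lemma 4.** *Let $\mathcal Y$ be a smooth, geometrically connected variety of dimension $r$ over $\mathbb F$. Let $\mathcal W_j$ be finitely many pairwise non-isomorphic irreducible lisse sheaves on $\mathcal Y$, pure of integer weights $w_j$. For nonzero integers $n_j$, put*
$$
t_k(y)\doteq\sum_jn_j\,{\rm tr}({\rm Fr}_y\mid\mathcal W_j),\qquad y\in\mathcal Y(\mathbb F_{N^k}).
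$$
*If $N^{-kr}\sum_y|t_k(y)|^2=O(N^{kw})$ as $k\to\infty$, then $w_j\le w$ for every $j$.*

*Proof.* Suppose that $w_*\doteq\max_jw_j>w$. Let $t_k^*$ be the part of $t_k$ of weight $w_*$. The remaining terms are $O(N^{k(w_*-1)/2})$ pointwise. Hence
$$
N^{-k(r+w_*)}\sum_y|t_k^*(y)|^2\to0 .
\tag{B4}
$$
For a sheaf of weight $w_*$, the complex conjugate of its trace is $N^{kw_*}$ times the trace of its dual.

For two such sheaves, let $V_{ij}$ be the coinvariants of $\mathcal W_i\otimes\mathcal W_j^\vee$ under the geometric fundamental group. The top cohomology with compact support is $V_{ij}(-r)$. By [9, Theorem 3.3.1], the other cohomology groups have weights at most $2r-1$. The trace formula shows that the left side of (B4) equals
$$
\sum_{i,j}n_in_j\,{\rm tr}({\rm Fr}^k\mid V_{ij})+O(N^{-k/2}).
$$

The Frobenius eigenvalues on $V_{ij}$ have modulus one. The Cesàro mean over $k$ of each trace therefore tends to the multiplicity of the eigenvalue $1$.

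A tensor product of semisimple representations in characteristic zero is semisimple, by Chevalley's theorem. So this multiplicity equals that of the trivial representation of the arithmetic fundamental group in $\mathcal W_i\otimes\mathcal W_j^\vee$. By Schur's lemma it is $\delta_{ij}$. The Cesàro limit in (B4) is thus the sum of $n_j^2$ over the sheaves of weight $w_*$. This is positive, a contradiction. ∎

### 4. Derivation of Proposition 1

On $\mathcal Y=U\times U$, consider
$$
t_k(P,P')\doteq N^{k(1+|E|/2)}\big(\mathsf s_k(P)-\mathsf s_k(P')\big).
$$
By (B2) and Lemma 3, this is an integer combination of traces of irreducible lisse pure sheaves. After collecting isomorphic terms, it has the form required in Lemma 4, with $\sum_j|n_j|\,{\rm rank}\,\mathcal W_j\le2b$.

By (B1), the hypothesis of Lemma 4 holds with $w=|E|+1$. All remaining weights are therefore at most $|E|+1$. Taking $k=1$ gives
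$$
|\mathsf s(P)-\mathsf s(P')|\le2bN^{-1/2}\qquad\text{for all }P,P'\in U(\mathbb F).
\tag{B5}
$$

A fraction $1-1/N\ge1/2$ of the monic polynomials of degree $d$ is squarefree. By (B1), some squarefree $P'$ satisfies $|\mathsf s(P')-\mathbb E\,\mathsf s(Y)|^2\le2c/N$. Together with (B3) and (B5), this proves the proposition. ∎

## Appendix C: Derivation of Theorem 1

### 1. Derivation of (10)

Since $D(0)$ is the mean of $D$, the evaluation of Gauss sums gives
$$
W=D(0)I+\sum_{\omega\ \rm nontrivial}c_\omega K_\omega,\qquad|c_\omega|=|\hat D(\bar\omega)| .
\tag{C1}
$$
We also have, on all of $\mathbb F$,
$$
\zeta=-1+\sum_\theta\zeta_\theta\,\theta,\qquad\sum_\theta|\zeta_\theta|=O(\log N).
\tag{C2}
$$
For odd $N$, only the trivial and quadratic characters occur. For even $N$, a geometric sum shows that the $j$th Fourier coefficient of $\zeta$ on $\mathbb F^*$ has modulus
$$
\frac1{(N-1)|\cos(\pi j/(N-1))|}\le\frac1{|N-1-2j|},\qquad 0\le j\le N-2,
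$$
which gives the bound in (C2).

The sum $\mathsf t_{\mathcal G}(J)$ has the matrix $W$ on each edge and the weight $\zeta(P(x_v))$ at each vertex of odd degree. Insert (C1) and (C2). Contract the identity edges, or delete them if they are loops, and multiply the weights of merged vertices.

The result is a linear combination of sums $\mathsf s(P)$ covered by Proposition 1. Its coefficients do not depend on $P$, and their moduli add up to at most $N^{o(1)}$. Hence $\mathsf t_{\mathcal G}(J)$ is within $N^{-1/2+o(1)}$ of its expectation under the independent signs $\zeta(Y(x))$.

These signs have a mean of modulus at most $1/N$. By (A1) and Lemma 1, replacing them by fair signs changes the expectation by $O(1/N)$. This proves (10).

### 2. Identification of the limit

For fair signs, the vertex weights are $\tilde z^{\deg v}$. By symmetry, $\kappa_\pi$ vanishes unless each block has even total degree. So only graphs with even degrees occur in (A1).

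For any flat sequence $M$, Lemma 2 now shows that $\mathbb E\,\mathsf t_{\mathcal G}(\tilde ZM\tilde Z)$ has a limit determined by $\mathcal G$ and $\rho$. It also shows that the variance is $O(1/N)$.

The sequence $W$ is flat. Indeed, the diagonal of $W^k$ is constant. Since $\|D^k\|_*\le\|D\|_*^k$, Gauss sums bound its other entries by $2\|D\|_*^kN^{-1/2}$.

The sequence $J^\circ$ is almost surely flat. For a unit vector $e$, concentration on the sphere shows that $e^\top(J^\circ)^ke$ differs from $\tau((J^\circ)^k)$ by more than $N^{-1/2}\log N$ with probability at most $2e^{-c\log^2N}$. Apply this to the coordinate vectors and their normalized sums and differences, and use the Borel–Cantelli lemma.

Finally, $J^\circ$ has the same law as $\tilde ZJ^\circ\tilde Z$. Conditioning on $J^\circ$ shows that $\mathsf t_{\mathcal G}(J^\circ)$ converges in probability to the limit of $\mathbb E\,\mathsf t_{\mathcal G}(\tilde ZW\tilde Z)$. With (10), this completes the proof. ∎

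## Appendix D: Derivation of Theorem 2

### 1. Polynomial algorithms

Let $\mathcal T$ be the set of expressions built from $\mathbf 1$ and the Gaussian input vectors by linear combinations, coordinatewise products and multiplication by the coupling matrix. Each expression can be evaluated on $J$ or on $J^\circ$.

The coordinate average of $y\in\mathcal T$ is a combination of tree sums with Gaussian monomials at the vertices. Apply (A1) conditionally on the matrix, and then Theorem 1. The average converges in probability to a constant $[y]$, which is the same in both models.

Call $y$ *null* if $[y^2]=0$. Multiplication by the coupling matrix preserves null elements, because its norm is bounded. Multiplication by any $z\in\mathcal T$ does so too, because
$$
[y^2z^2]^2\le[y^2]\,[y^2z^4].
$$

**Lemma 5.** *For every finite subset of $\mathcal T$, there are $g_1,\dots,g_k\in\mathcal T$ whose limiting joint moments are those of independent standard Gaussian variables, and such that each element of the subset is a polynomial in $g$ plus a null element.*

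*Proof.* The statement concerns only $[\cdot]$, so we may work with $J^\circ=O^\top DO$. We use the conditioning method of [18], which states the following. Suppose that $O$ and $O^\top$ are applied successively to vectors determined by the past. Then, given the past, $O$ is uniform among the orthogonal matrices consistent with the revealed products.

We follow the operations that build the given expressions and maintain a list $\mathcal X\subset\mathcal T$ with a nonsingular limiting Gram matrix. The past consists of the Gaussian inputs, $\mathcal X$ and $O\mathcal X$. The vectors $g_j$ are determined by the past. Modulo null elements, the members of $\mathcal X$ and all expressions processed so far are polynomials in $g$.

Initially $\mathcal X$ is empty and $g$ consists of the Gaussian inputs. Sums and products preserve the stated properties.

To process $J^\circ y$, first replace $y$ by its polynomial in $g$. If this is congruent modulo null elements to a linear combination of $\mathcal X$, replace it by that combination. Otherwise, append it to $\mathcal X$ and reveal $Oy$. In both cases, $OJ^\circ y=DOy$ is now determined by the past.

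Let $\alpha$ be the limiting least squares coefficients of $J^\circ y$ on $\mathcal X$, and set
$$
r\doteq J^\circ y-\mathcal X\alpha\in\mathcal T .
$$
If $r$ is null, the step is complete.

Otherwise, given the past, the component of $J^\circ y$ orthogonal to $\mathcal X$ is uniform on a sphere in $\mathcal X^\perp$. This component differs from $r$ by $o(\sqrt N)$ in probability, and the length of $\mathcal X$ is bounded. So $g_{\rm new}\doteq r/[r^2]^{1/2}$ can be coupled within $o(\sqrt N)$ of a standard Gaussian vector independent of the past.

The empirical law of $(g,g_{\rm new})$ thus converges weakly to the standard Gaussian law. All its moments converge, so by uniform integrability their limits are the Gaussian moments. Append $J^\circ y$ to $\mathcal X$ and $g_{\rm new}$ to $g$. ∎

The Gaussian law is determined by its moments. Hence, in *both* models, the empirical average of any continuous function of $g$ with polynomial growth converges in probability to its Gaussian expectation.

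### 2. Lipschitz algorithms

We claim that, for each vector $y$ of a first-order algorithm and each $\epsilon>0$, there is a $y^\epsilon\in\mathcal T$ such that
$$
\|y-y^\epsilon\|\le\epsilon\sqrt N
\tag{D1}
$$
with probability tending to one in both models. We argue by induction on the instructions.

Gaussian inputs belong to $\mathcal T$. For a multiplication by $\phi(J)$, approximate the input by induction, and approximate $\phi$ uniformly on $[\lambda_-,\lambda_+]$ by a polynomial.

For a Lipschitz function $F$, first replace its arguments by sufficiently accurate elements of $\mathcal T$. By Lemma 5, the output is then within $o(\sqrt N)$ of $\tilde F(g)$, where $\tilde F$ is continuous with polynomial growth. Polynomials are dense in Gaussian $L^2$, so there is a polynomial $\Pi$ for which $\mathbb E(\tilde F-\Pi)^2$ is as small as desired. In both models, $N^{-1}\|\tilde F(g)-\Pi(g)\|^2$ converges to this expectation. This proves (D1).

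By Lemma 5, the joint empirical law of the approximants converges in Wasserstein-2 distance to a common limit. By (D1), these limits are Cauchy as $\epsilon\to0$. Their limit is the law asserted in Theorem 2. ∎

## Appendix E: Derivation of Theorem 3

Gaussian integration by parts and (5) give
$$
\mathbb E[uf(\sqrt v\,u)]=0,\qquad\sigma^2\,\mathbb Ef(\sqrt v\,u)^2=v .
\tag{E1}
$$

We use the following result from [5, Theorem 2, Lemma 2 and Remark 8]. Let $M=O^\top\Lambda O$, where $\Lambda$ is deterministic, diagonal, bounded and traceless, and $\tau(\Lambda^2)\to\sigma^2>0$. Consider $z(t+1)=Mf_t(z(t))$ with an independent centered Gaussian initialization and with Lipschitz $C^1$ functions $f_t$. The first function may be constant. Let $(Z_t)$ be the centered Gaussian process in which $Z_0$ has the initial variance and is independent of the rest, and
$$
\mathbb E[Z_{t+1}Z_{s+1}]=\sigma^2\,\mathbb E[f_t(Z_t)f_s(Z_s)] .
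$$
If $\mathbb E[Z_tf_t(Z_t)]=0$ for all $t$, the empirical law of finitely many iterates converges in probability, in Wasserstein-2 distance, to that of $(Z_t)$.

Apply this to the matrix $A$ built from $J^\circ$, after subtracting $\tau(A)I$. The subtraction changes $A$ by $o(1)$ in norm and does not affect the limit. The initialization (8) is one step with a constant function. By (E1), all variances equal $v$.

Since $\mathbb Ef(\sqrt v\,u)$ has the sign of $h$, we obtain $\mathcal C(0,t)=c_0$ for $t\ge1$. The recursion then gives (12). For the Gaussian initialization, $\mathcal C(0,t)=0$ instead. Theorem 2 transfers both statements to $J$.

The Hermite expansion shows that $\Phi$ is a nonconstant power series with nonnegative coefficients. It is therefore convex and strictly increasing on $[0,v]$, with
$$
\Phi(v)=v,\qquad\Phi'(v)=\sigma^2\Big(\frac\eta{\chi^2}-1\Big)=\mu .
$$
By (E1) and the strict Cauchy–Schwarz inequality, $0\le c_0<v$. It follows that
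$$
0<v-c_{t+1}\le\mu(v-c_t).
$$
Under the AT criterion we have $\mu<1$. Then $c_t\to v$, and the ratio of successive gaps tends to $\Phi'(v)$. Since $\Delta(t,s)=2(v-c_t)$ for $s>t$, this proves (13). ∎

## Appendix F: Derivation of Theorem 4

We combine the Gaussian decoupling of Bauerschmidt and Bodineau [19] with a Langevin algorithm. The use of Langevin dynamics to transfer equilibrium quantities follows [8]. All estimates below hold for any symmetric matrix with spectrum in $[\lambda_-,\lambda_+]$.

Put $B\doteq(J-\lambda_-I)^{1/2}$ and $\alpha\doteq1-(\lambda_+-\lambda_-)>0$. Draw $s$ from (2), and let $g=Bs+\xi$ with an independent standard Gaussian vector $\xi$. Given $g$, the spins are independent with means ${\rm Th}(Bg)$. Hence
$$
m=\mathbb E\,{\rm Th}(Bg),\qquad\mathbb E\|g\|^2=N+\langle s^\top Js\rangle-\lambda_-N\le2N .
\tag{F1}
$$
The density of $g$ is proportional to $e^{-\mathcal V}$, where
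$$
\mathcal V(g)\doteq\tfrac12\|g\|^2-\sum_x\log\cosh\big(h+(Bg)_x\big),\qquad\alpha I\preceq\nabla^2\mathcal V\preceq I .
$$

Starting from $g_0=0$, with a step size $0<\delta\le1$ and independent standard Gaussian vectors $\xi_k$, iterate
$$
g_{k+1}=(1-\delta)g_k+\delta B\,{\rm Th}(Bg_k)+\sqrt{2\delta}\,\xi_k .
$$
This is a first-order algorithm. For a potential with the above Hessian bounds, Theorem 1 of [20] gives, conditionally on the matrix,
$$
N^{-1/2}\,W_2({\rm Law}\,g_k,{\rm Law}\,g)\le\epsilon\doteq\sqrt2\,(1-\alpha\delta)^k+1.65\sqrt\delta/\alpha .
\tag{F2}
$$
We can make $\epsilon$ arbitrarily small with $\delta$ and $k$ independent of $N$.

Let $\bar m$ be the average of ${\rm Th}(Bg_k)$ over $L$ independent runs. Separating bias and variance gives
$$
N^{-1}\mathbb E\|\bar m-m\|^2\le\epsilon^2+1/L .
$$
So $m$ is approximated arbitrarily well by the output of one and the same algorithm in both models. An algorithm that takes $m$ as an input is Lipschitz in it, uniformly in $N$. Theorem 2 and the Cauchy argument of Appendix D now prove the second assertion.

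By Theorem 2, $N^{-1}\|g_k\|^2$ has the same limit in both models. It is uniformly integrable, since $\|g_k\|\le c(\sqrt N+\sum_{j<k}\|\xi_j\|)$ with $c$ independent of $N$. Its conditional expectation given the matrix therefore has that limit too. By (F1) and (F2), $N^{-1}\langle s^\top Js\rangle$ converges in probability to a common constant.

The same argument applies to the Gibbs expectation $\langle\cdot\rangle_t$ with couplings $tJ$, for $0<t\le1$. Bounded convergence in
$$
\frac1N\log\mathcal Z=\log2\cosh h+\frac1{2N}\int_0^1\langle s^\top Js\rangle_t\,dt
$$
proves the first assertion. ∎

## Appendix G: Derivation of Theorem 5

In the Paley model, $J$ has zero diagonal and norm $\beta$. The R-transform is
$$
{\rm R}(y)=\frac{\sqrt{1+4\beta^2y^2}-1}{2y}.
$$
Thus $0\le{\rm R}\le\beta^2$. Every solution of (5) has $v=\beta^2\tanh^2h\,(1+o(1))$ as $\beta\to0$.

The magnetizations satisfy $m=\langle{\rm Th}(\gamma)\rangle$ with $\gamma=Js$. A TAP solution satisfies the same relation, without the average, with $\gamma=J\hat m-{\rm R}\hat m$. We write $m$ for either vector and take $\beta\le1$.

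In both cases $\|\gamma\|\le2\beta\sqrt p$. It follows that $\|m-\tanh(h)\mathbf 1\|\le2\beta\sqrt p$, and then that
$$
\|\langle\gamma\rangle-\tanh(h)J\mathbf 1\|\le3\beta^2\sqrt p .
$$
With $b_h\doteq\tanh h\,(1-\tanh^2h)\neq0$, Taylor's formula yields
$$
\frac1p\big\|m-\tanh(h)\mathbf 1-b_hJ\mathbf 1\big\|_1\le c\beta^2
\tag{G1}
$$
for an absolute constant $c$.

If $P(x)\ne0$, the polynomial $y\mapsto(x-y)P(y)$ is squarefree of degree $d+1$. Weil's bound [21, Theorem 5.41] gives
$$
\Big|\sum_y\Big(\frac{(x-y)P(y)}p\Big)\Big|\le d\sqrt p .
$$
The convention $\zeta(0)=-1$ changes this sum by at most $d$. So $|(J\mathbf 1)_x|\le2d\beta$ at all but at most $d$ sites.

Consider the 1-Lipschitz function
$$
F(y)\doteq\big(|y-\tanh h|-2d\beta|b_h|\big)_+ .
$$
By (G1), the limit superior as $p\to\infty$ of its empirical mean over $m$ is at most $c\beta^2$. On the other hand, as $\beta\to0$,
$$
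\mathbb EF\big({\rm Th}(\sqrt v\,u)\big)=\beta|b_h|\big(\mathbb E(|u|-2d)_++o(1)\big).
$$
This exceeds $c\beta^2$ for all sufficiently small $\beta>0$, which proves the theorem. ∎
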